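# A theorem of the alternative for second-order complementarity: Brownian descent without constraint qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the primal statement to which Haeser's second-order optimality condition CAKKT2 is dual. Consider a nonlinear program with twice continuously differentiable data and no constraint qualification. A feasible point fails CAKKT2 if, and only if, from every nearby point there starts a diffusion with bounded coefficients that changes the constraints at bounded relative rates and decreases the mean of the objective at a uniform rate. The best rate is the lower limit of the CAKKT2 residual. Started at a feasible point, such a diffusion stays exactly feasible. It follows that CAKKT2 holds at any point that is a local minimizer along all feasible paths of some Hölder exponent below 1/2. A smooth planar problem shows that this is false for every exponent above 1/2. On a compact feasible set, we obtain a feasible descent process whose limit points almost surely satisfy CAKKT2. We also give a primal characterization of the companion constraint qualification.

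**Keywords:** second-order optimality conditions, complementarity, theorems of the alternative, diffusions, constraint qualifications.

## 1 Introduction

The Karush-Kuhn-Tucker (KKT) conditions come with an alternative: by Farkas' lemma, either multipliers exist or the linearized problem has a descent direction. A constraint qualification is then needed to turn that direction into feasible descent. At second order this is classically done with twice differentiable arcs [14], and recent weak constraint qualifications still work by producing such arcs [3].

Sequential optimality conditions need no constraint qualification. Examples are AKKT [1], CAKKT [4] and, at second order, AKKT2 [2]. In [9], Haeser introduced the stronger condition CAKKT2. It attaches to a constraint $h_i$ both a Lagrange multiplier $\lambda_i$ and a tangent multiplier $\theta_i$, and it requires $\lambda_ih_i\to0$ and $\theta_ih_i^2\to0$. These requirements were obtained from penalty and barrier functions, and their role is studied further in [10]. They leave a basic question open: what kind of descent is available when the condition fails?

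We answer this question for arbitrary twice continuously differentiable data. The descent is a diffusion. Lagrange multipliers are dual to the drifts of the constraints, and tangent multipliers are dual to their variances. The two complementarity measures are dual to the requirement that these drifts and variances be bounded in relative terms, as for a geometric Brownian motion. Such a motion cannot leave zero, so feasibility is preserved without any regularity of the constraints.

To see why randomness appears, consider minimizing $-|z|^2-|w|^2$ over $(z,w)\in\mathbb C^2$ subject to $zw=0$. At a point $(s,s)$ with $s>0$ small, the directions $(1,-1)$ and $(i,-i)$ are tangent to the level set of $zw$. The second derivatives of $zw$ along them are $-2$ and $2$. An arc that follows one of them inside the level set must bend at a rate of order $1/s$, which blows up at the origin. Now choose one of the two directions at random, with a random sign, and multiply it by $\sqrt t$. The two curvatures cancel in the mean, while the mean of the objective drops by $2t$, whatever $s$ is. Averaging over directions in this way is dual to using a single multiplier for all directions.

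The roughness of the resulting paths cannot be avoided. We construct a $C^\infty$ problem and a point that CAKKT2 rejects, although no rectifiable feasible path leaves that point.

Several ingredients are known. A primal measure of approximate first-order stationarity is the basis of the approximate gradient projection condition [13]. Diffusions confined to closed sets are the subject of stochastic viability theory [5], where they are characterized through second-order normal cones of the set [7]. Our existence lemma is an instance of the weak compactness method of [19, 11]. Random walks whose covariances solve semidefinite programs were used by Bansal [6] in discrepancy theory. The counterexample is modeled on Spencer's balancing game [18]; see also [12]. To our knowledge, the duality with sequential optimality conditions and the consequences drawn here are new.

Section 2 proves the theorem of the alternative. Section 3 uses it to reach CAKKT2 points, in continuous and in discrete time. Section 4 measures the strength of CAKKT2 through feasible paths, the rank of the noise, and the companion constraint qualification. Conclusions are given in Section 5.

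**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\lambda_{min}$ for the least eigenvalue, and $a\succeq0$ for a symmetric positive semidefinite matrix. The relative interior of a convex set is denoted by $\operatorname{ri}$. For a function $\varphi$, we put $\varphi_*(x):=\lim_{r\downarrow0}\inf_{\|y-x\|<r}\varphi(y)$, its lower semicontinuous envelope. The standard facts of stochastic calculus that we use can be found in [16].

## 2 Theorem of the alternative

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E,\qquad g_i(x)\le0,\ i\in\mathcal I, \tag{1}$$

where all functions are twice continuously differentiable on $\mathbb R^n$ and $m:=|\mathcal E|+|\mathcal I|$ is finite. Let $\Omega$ be the feasible set.

Given Lagrange multipliers $\lambda$ and $\mu\ge0$, let $L:=f+\sum\lambda_ih_i+\sum\mu_ig_i$. Given also tangent multipliers $\theta\ge0$ and $\eta\ge0$, let

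$$Q:=\nabla^2L+\sum_{i\in\mathcal E}\theta_i\nabla h_i\nabla h_i^{\mathsf T}+\sum_{i\in\mathcal I}\eta_i\nabla g_i\nabla g_i^{\mathsf T}.$$

The residual of these multipliers at $x$ is

$$\|\nabla L\|+\tfrac12\max\{0,-\lambda_{min}(Q)\}+\sum|\lambda_ih_i|+\sum\mu_i|g_i|+\tfrac12\sum\theta_ih_i^2+\tfrac12\sum\eta_ig_i^2, \tag{2}$$

with all functions evaluated at $x$. Let $R(x)$ be the infimum of (2) over the multipliers. As an infimum of nonnegative continuous functions, $R$ is upper semicontinuous and locally bounded.

**Definition 2.1** ([9]). A point $x^*\in\Omega$ satisfies CAKKT2 if there are points $x^k\to x^*$ and multipliers whose residuals at $x^k$ tend to zero. Equivalently, $R_*(x^*)=0$.

We now describe the primal side. Let $\mathcal P$ be the compact convex set of pairs $p=(b,a)$, where $b\in\mathbb R^n$ has $\|b\|\le1$ and the $n\times n$ matrix $a\succeq0$ has $\operatorname{tr}a\le1$. For a $C^2$ function $\varphi$, put

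$$\mathcal L\varphi(x;p):=\nabla\varphi(x)^{\mathsf T}b+\tfrac12\operatorname{tr}\big(a\nabla^2\varphi(x)\big),\qquad \Gamma\varphi(x;p):=\nabla\varphi(x)^{\mathsf T}a\nabla\varphi(x).$$

Both are linear in $p$. Let $A(x)$ be the set of $p\in\mathcal P$ such that, at $x$,

$$|\mathcal Lh_i|\le|h_i|,\quad \Gamma h_i\le |h_i|^2\quad(i\in\mathcal E),\qquad \mathcal Lg_i\le|g_i|,\quad\Gamma g_i\le |g_i|^2\quad(i\in\mathcal I). \tag{3}$$

Each $A(x)$ is compact and convex and contains $0$. The mapping $A$ has a closed graph.

By a *diffusion from $x$* we mean a process

$$X_t=x+\int_0^tb_s\,ds+M_t$$

on some filtered probability space, where $M$ is a continuous martingale with $M_0=0$ and quadratic variation $\int_0^ta_s\,ds$. The coefficients $p_t=(b_t,a_t)\in\mathcal P$ are progressively measurable and may depend on the past. By Itô's formula, $\varphi(X_t)$ has drift $\mathcal L\varphi(X_t;p_t)$ and variance rate $\Gamma\varphi(X_t;p_t)$.

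**Definition 2.2.** A diffusion is *admissible* if, almost surely, $p_t\in A(X_t)$ for almost all $t$.

Thus the relative change of each constraint has drift and variance rate at most one, except that an inequality constraint may drift downward freely. Define the best rate of descent at $x$ by

$$D(x):=\sup_X\ \limsup_{t\downarrow0}\frac{f(x)-\mathbb Ef(X_{t\wedge\tau})}{t}.$$

Here $X$ ranges over the admissible diffusions from $x$, and $\tau$ is the exit time from an open ball containing $x$. The numerator equals $-\mathbb E\int_0^{t\wedge\tau}\mathcal Lf\,ds$, so the choice of the ball does not matter.

**Theorem 2.1.** *For problem (1), with no constraint qualification, the following statements hold.*

*i) An admissible diffusion from a point of $\Omega$ almost surely stays in $\Omega$ for all time.*

*ii) From every $x\in\mathbb R^n$ there is an admissible diffusion such that, almost surely,*

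$$\mathcal Lf(X_t;p_t)\le-R_*(X_t)\quad\text{for almost all }t. \tag{4}$$

*iii) $R_*\le D\le R$ on $\mathbb R^n$. In particular, $D_*=R_*$.*

*iv) For $x^*\in\Omega$, exactly one of the following holds:*

- *a) $x^*$ satisfies CAKKT2.*
- *b) There are $\varepsilon>0$ and an open ball $U$ around $x^*$ such that from every $x\in U$ there is an admissible diffusion for which $f(X_{t\wedge\tau})+\varepsilon(t\wedge\tau)$ is a supermartingale. Here $\tau$ is the exit time from $U$.*

*In case b), the supremum of the possible values of $\varepsilon$ is $R_*(x^*)$.*

We need two lemmas. The first is the duality at a single point.

**Lemma 2.1.** *For every $x\in\mathbb R^n$, we have $R(x)=\max_{p\in A(x)}\{-\mathcal Lf(x;p)\}$. The same holds if the numbers $|h_i|$ and $|g_i|$ in (2) and on the right-hand sides of (3) are replaced by arbitrary nonnegative weights.*

**Proof:** For $p\in\mathcal P$ and multipliers $y=(\lambda,\mu,\theta,\eta)$, let

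$$\begin{aligned}\ell(p,y):={}&-\mathcal Lf+\sum\big(|\lambda_i||h_i|-\lambda_i\mathcal Lh_i\big)+\sum\mu_i\big(|g_i|-\mathcal Lg_i\big)\\&+\tfrac12\sum\theta_i\big(|h_i|^2-\Gamma h_i\big)+\tfrac12\sum\eta_i\big(|g_i|^2-\Gamma g_i\big).\end{aligned}$$

The infimum over $y$ is $-\mathcal Lf$ if $p\in A(x)$, and $-\infty$ otherwise. The terms that depend on $p$ add up to $-\nabla L^{\mathsf T}b-\frac12\operatorname{tr}(aQ)$, so the maximum over $p\in\mathcal P$ is (2).

The function $\ell$ is continuous, affine in $p$ and convex in $y$, and $\mathcal P$ is compact and convex. By Sion's minimax theorem [17], the maximum and the infimum may be exchanged. The argument used only that the weights are nonnegative. □

The maximizers in Lemma 2.1 need not admit a continuous selection, because the rank of the constraint gradients may change. Convexity and a closed graph are enough to integrate them.

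**Lemma 2.2.** *Let $F$ assign to each point of $\mathbb R^n$ a nonempty convex subset of $\mathcal P$, and suppose that $F$ has a closed graph. Then from every $x$ there is a diffusion such that, almost surely, $p_t\in F(X_t)$ for almost all $t$.*

**Proof:** Fix $\delta>0$ and put $x^0:=x$. Given $x^k$, select $p^k=(b^k,a^k)\in F(x^k)$ and set

$$x^{k+1}:=x^k+\delta b^k+\sqrt\delta\,\xi^k, \tag{5}$$

where $\xi^k=\pm\sqrt n\,(a^k)^{1/2}e_j$. The sign and the coordinate vector $e_j$ are drawn uniformly and independently of the past. Given the past, $\xi^k$ has mean zero and covariance $a^k$, and $\|\xi^k\|\le\sqrt n$. Only finitely many states can be reached in $k$ steps, so the selections are measurable.

Let $X^\delta$ be the piecewise linear path with $X^\delta_{k\delta}=x^k$. Put

$$(B^\delta_t,C^\delta_t):=\int_0^tp^{\lfloor s/\delta\rfloor}\,ds,\qquad M^\delta:=X^\delta-x-B^\delta.$$

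At the times $k\delta$, both $M^\delta$ and $M^\delta(M^\delta)^{\mathsf T}-C^\delta$ are martingales. The paths of $B^\delta$ and $C^\delta$ are uniformly Lipschitz. Burkholder's inequality gives $\mathbb E\|M^\delta_t-M^\delta_s\|^4\le c|t-s|^2$, with $c$ independent of $\delta$.

By Kolmogorov's tightness criterion and Skorokhod's representation, we may assume that $(X^\delta,B^\delta,C^\delta)\to(X,B,C)$ along a sequence $\delta\to0$, almost surely and uniformly on bounded intervals. The fourth-moment bound gives uniform integrability. Hence $M:=X-x-B$ and $MM^{\mathsf T}-C$ are martingales in the filtration generated by $(X,B,C)$. Thus $X$ is a diffusion whose coefficient $p_t$ is the left derivative of $(B,C)$, taken to be $0$ where that derivative does not exist.

Fix a path along which convergence holds, a time $t>0$ at which the derivative exists, and $\omega>0$. Let $N$ be the closed $\omega$-neighborhood of $F(X_t)$, a convex set. Since the graph of $F$ is closed and $\mathcal P$ is compact, $F(z)\subset N$ for all $z$ near $X_t$. So for small $s>0$, and then for small $\delta$, the difference quotient of $(B^\delta,C^\delta)$ over $[t-s,t]$ is an average of points of $N$ and belongs to $N$. Letting $\delta$, $s$ and $\omega$ tend to zero, in this order, gives $p_t\in F(X_t)$. □

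**Proof of Theorem 2.1:** Let us prove i). Write $g_i^+:=\max\{0,g_i\}$. By Itô's formula and (3), the drifts of $h_i(X_t)^2$ and $g_i^+(X_t)^3$ are

$$2h_i\mathcal Lh_i+\Gamma h_i\le3h_i^2\qquad\text{and}\qquad3(g_i^+)^2\mathcal Lg_i+3g_i^+\Gamma g_i\le6(g_i^+)^3.$$

Therefore $e^{-3t}h_i(X_t)^2$ and $e^{-6t}g_i^+(X_t)^3$ are continuous nonnegative local supermartingales. They start at zero, so they vanish identically.

For ii), let $F(x):=\{p\in A(x):\mathcal Lf(x;p)+R_*(x)\le0\}$. This set is convex, and it is nonempty by Lemma 2.1. The graph of $F$ is closed because $R_*$ is lower semicontinuous. Lemma 2.2 gives the diffusion.

For iii), consider the quotient

$$\frac{f(x)-\mathbb Ef(X_{t\wedge\tau})}{t}=\mathbb E\Big[\frac1t\int_0^{t\wedge\tau}-\mathcal Lf(X_s;p_s)\,ds\Big],$$

whose integrand is bounded. For any admissible diffusion, Lemma 2.1 bounds the integrand by $R(X_s)$. Upper semicontinuity and the reverse Fatou lemma give $D(x)\le R(x)$. For the diffusion in ii), the integrand is at least $R_*(X_s)$. Lower semicontinuity and Fatou's lemma give $D(x)\ge R_*(x)$.

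For iv), suppose that $0<\varepsilon<R_*(x^*)$. Then $R_*>\varepsilon$ on a ball $U$ around $x^*$, and ii) gives b). Conversely, b) gives $R\ge D\ge\varepsilon$ on $U$, so $R_*(x^*)\ge\varepsilon$. □

**Remark 1.** The same proof gives an alternative for each of the earlier conditions. For the first-order ones, impose $a=0$ and omit $Q$, $\theta$ and $\eta$. For AKKT and AKKT2, discard the constraints inactive at $x^*$ and use zero weights in Lemma 2.1.

| Condition | It fails exactly when uniform descent is possible along |
|---|---|
| AKKT | Lipschitz curves on which $h$ is constant and the active $g_i$ do not increase |
| CAKKT | Lipschitz curves satisfying (3) with $a=0$ |
| AKKT2 | diffusions on which $h$ is constant and the active $g_i$ do not increase |
| CAKKT2 | diffusions satisfying (3) |

**Remark 2.** In [9], one may also require some inequalities to hold strictly along the sequence. This confines $x^k$ to an open set $V$. By iii), the lower limits of $R$ and $D$ at $x^*$ within $V$ agree. Moreover, an admissible diffusion from $V$ stays in $V$. Indeed, while $g_i<0$, the process $-\log(-g_i(X_t))$ has drift at most $3/2$ and variance rate at most $1$, so it cannot reach $+\infty$ in finite time.

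**Example 2.1.** In [9], CAKKT2 is separated from AKKT2 by minimizing $x_2-e^{x_2}$ subject to $x_1=0$, $x_1^3\le0$ and $x_1e^{x_2}\le0$. Keep $x_1$ fixed and let $x_2$ be a Brownian motion. The first two constraints are constant. The third, $g$, has $\mathcal Lg=g/2$ and $\Gamma g=g^2$, so the diffusion is admissible. Since $\mathcal Lf=-e^{x_2}/2$, CAKKT2 fails at every feasible point.

## 3 Descent methods satisfying the optimality condition

The augmented Lagrangian method is shown in [9] to reach CAKKT2 at feasible limit points that satisfy a Łojasiewicz-type inequality. The diffusion of Theorem 2.1 needs no such inequality, and it never leaves the feasible set.

**Theorem 3.1.** *Let $\Omega$ be compact, let $x\in\Omega$, and let $X$ be the diffusion in Theorem 2.1 ii). Then $X$ stays in $\Omega$, $f(X_t)$ is a supermartingale, and*

$$\mathbb E\int_0^\infty R_*(X_t)\,dt\le f(x)-\min_\Omega f. \tag{6}$$

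*Almost surely, every limit point of $X_t$ as $t\to\infty$ satisfies CAKKT2.*

**Proof:** The first three assertions follow from Theorem 2.1 i), Itô's formula and (4).

The set $\{R_*>0\}$ is open. It is covered by countably many open balls $B(z,r)$ such that $R_*$ has a positive lower bound $\varepsilon$ on $B(z,2r)$. Fix one of these balls and put $\delta:=\min\{r/2,r^2/8\}$. Let $\sigma_1$ be the first time at which $X$ is in the closure of $B(z,r)$. Let $\sigma_{k+1}$ be the first such time from $\sigma_k+\delta$ on.

Suppose that $\sigma_k<\infty$. During $[\sigma_k,\sigma_k+\delta]$, the drift moves $X$ by at most $r/2$. By Doob's inequality, the martingale part moves it by $r/2$ or more with conditional probability at most $4\delta/r^2\le1/2$. The left-hand side of (6) is therefore at least

$$\frac{\varepsilon\delta}{2}\sum_k\mathbb P(\sigma_k<\infty).$$

Hence, almost surely, only finitely many $\sigma_k$ are finite, and $B(z,r)$ contains no limit point. □

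The walk (5) gives a finite method that computes its tangent multipliers explicitly. Let

$$v(x)^2:=\sum h_i(x)^2+\sum g_i^+(x)^2$$

measure infeasibility. Let $A_\kappa(x)$ be defined like $A(x)$, with the weights $|h_i|+\kappa$ and $|g_i|+\kappa$.

**Algorithm 3.1.** *(Semidefinite random walk)*

**Step 0 (Initialization):** Take $x^0\in\Omega$, positive numbers $\varepsilon,\kappa,T$ and a positive integer $N$. Set $\delta:=T/N$ and $k:=0$.

**Step 1 (Solve subproblem):** Find a solution $p^k$ of the semidefinite program $\max\{-\mathcal Lf(x^k;p):p\in A_\kappa(x^k)\}$. If its value is less than $\varepsilon$, return $x^k$ and dual multipliers whose weighted residual is less than $\varepsilon$. These exist by Lemma 2.1.

**Step 2 (Move):** Compute $x^{k+1}$ by (5) and set $k:=k+1$.

**Step 3:** If $v(x^k)>\varepsilon$ or $k=N$, declare failure. Otherwise go to Step 1.

**Theorem 3.2.** *Assume that $m\ge1$ and that $K:=\{v\le1\}$ is compact. Let $0<\varepsilon\le1/2$, $0<\beta<1$ and $\Delta>f(x^0)-\min_Kf$. Choose*

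$$T:=\frac{4\Delta}{\varepsilon\beta},\qquad\kappa^2:=\frac{\beta\varepsilon^2e^{-6T}}{10m}.$$

*For all sufficiently large $N$, with probability at least $1-\beta$, Algorithm 3.1 returns a point with $v\le\varepsilon$ and multipliers with residual (2) less than $\varepsilon$. The Lagrange multipliers are at most $\varepsilon/\kappa$ in absolute value, and the tangent multipliers are at most $2\varepsilon/\kappa^2$.*

**Proof:** The properties of a returned point follow from the definition of the weighted residual. It remains to bound the probability of failure.

Let $\mathbb E_k$ denote expectation given the first $k$ steps. Let $\zeta$ be the increment, in one step, of a function $\varphi$ among $f,h_i,g_i$. Taylor's formula gives, uniformly for $x^k\in K$,

$$|\zeta|=O(\sqrt\delta),\qquad\mathbb E_k\zeta=\delta\mathcal L\varphi+o(\delta),\qquad\mathbb E_k\zeta^2=\delta\Gamma\varphi+o(\delta).$$

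For large $N$, all iterates therefore lie in $K$. Also, a constraint with $g_i(x^k)\le-\kappa$ is still satisfied after the step.

For any other constraint, let $u$ be $h_i(x^k)$ or $g_i^+(x^k)$. Its weight is at most $|u|+2\kappa$, and its new squared violation is at most $u^2+2u\zeta+\zeta^2$. The conditional mean of this quantity is at most $u^2+3\delta(|u|+2\kappa)^2+o(\delta)$. Summing over the constraints gives, for large $N$,

$$\mathbb E_kv(x^{k+1})^2\le(1+6\delta)v(x^k)^2+25m\kappa^2\delta.$$

Keep the iterate fixed after termination. Then $\mathbb Ev(x^N)^2\le5m\kappa^2e^{6T}=\beta\varepsilon^2/2$. So failure through infeasibility has probability at most $\beta/2$.

For large $N$, each step lowers the conditional mean of $f$ by at least $\varepsilon\delta/2$. The expected number of steps is thus at most $2\Delta/(\varepsilon\delta)=\beta N/2$. So the probability of taking $N$ steps is at most $\beta/2$. □

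The parameter $\kappa$ is exponentially small in $1/\varepsilon$. Theorem 3.2 is a convergence result, and we make no claim of efficiency.

## 4 Strength of the optimality condition

We first determine which feasible paths CAKKT2 accounts for.

**Definition 4.1.** Let $0<\alpha\le1$. A point $x^*\in\Omega$ is an *$\alpha$-minimizer* if every $\alpha$-Hölder path $\gamma:[0,1]\to\Omega$ with $\gamma(0)=x^*$ satisfies $f(\gamma(t))\ge f(x^*)$ for all sufficiently small $t$.

A local minimizer is an $\alpha$-minimizer for every $\alpha$. The converse is false, since a feasible set may contain no nonconstant path. Item i) below therefore strengthens the necessity of CAKKT2 for problem (1), proved in [9].

**Theorem 4.1.**

*i) If $\alpha<1/2$, every $\alpha$-minimizer of (1) satisfies CAKKT2.*

*ii) Every $1$-minimizer of (1) satisfies CAKKT.*

*iii) There is a $C^\infty$ function $g$ on $\mathbb R^2$ with the following properties. In the problem of minimizing $-\|x\|^2$ subject to $g(x)\le0$, the origin is feasible and fails AKKT2, hence CAKKT2. Yet every feasible path from the origin that is rectifiable, or $\alpha$-Hölder for some $\alpha>1/2$, is constant.*

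**Proof:** Let us prove i). Suppose that CAKKT2 fails at $x^*$, and take the diffusion from $x^*$ given by Theorem 2.1 ii). Its paths are feasible. Its coefficients are bounded, so the Burkholder-Davis-Gundy inequalities and Kolmogorov's continuity criterion make almost every path $\alpha$-Hölder on $[0,1]$.

By (4), there is $\varepsilon>0$ such that, until the path leaves a small ball,

$$f(X_t)\le f(x^*)-\varepsilon t+Y_t,$$

where $Y$ is a continuous local martingale with $Y_0=0$. By the Dambis-Dubins-Schwarz theorem, $Y$ is a Brownian motion run on a continuous clock. Either the clock stays at zero for a while, or it passes through all small positive values. Brownian motion has zeros arbitrarily close to time zero. So in both cases there are, almost surely, times $t_k\downarrow0$ with $Y_{t_k}=0$. Then $f(X_{t_k})<f(x^*)$, and $x^*$ is not an $\alpha$-minimizer.

For ii), use the same construction with $a=0$, as in Remark 1. The paths are Lipschitz and $Y=0$.

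We prove iii) in three steps.

*The feasible set.* We construct nested closed regular polygons $P_0\supset P_1\supset\cdots$ centered at the origin, in stages $k=3,4,\dots$ Stage $k$ begins with a $2^k$-gon. We replace the current polygon by the convex hull of the midpoints of its edges, and we do this $n_k:=\lceil4^k/k\rceil$ times. We then cut off the corners to obtain a regular $2^{k+1}$-gon with the same inradius. This polygon begins the next stage.

A midpoint step multiplies the inradius by $\cos(\pi/2^k)$. For $0<u\le\pi/8$ we have $u^2/2\le-\log\cos u\le u^2$. So stage $k$ multiplies the inradius by a factor between $e^{-2\pi^2/k}$ and $e^{-\pi^2/(2k)}$. Hence the polygons shrink to the origin, and during stage $k$ their inradii are at least $ck^{-20}$, for a constant $c>0$.

Each set $(\operatorname{int}P_j)\setminus P_{j+1}$ is a disjoint union of open triangles. Let $\Omega$ be the complement of the union of all these triangles. It contains the origin.

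*The constraint.* Write each triangle as $G=\{l_1>0,\ l_2>0,\ l_3>0\}$, with $l_1,l_2,l_3$ affine. Let

$$g_G:=\exp(-1/l_1-1/l_2-1/l_3)\ \text{ on }G,\qquad g_G:=0\ \text{ elsewhere}.$$

This function is $C^\infty$, and its logarithm is concave on $G$. Choose positive numbers $c_G$ so small that $g:=\sum c_Gg_G$ converges uniformly together with all its derivatives. Then $\{g\le0\}=\Omega$, and all derivatives of $g$ vanish on $\Omega$.

At any $x\in\mathbb R^2$, choose a unit vector $d$ orthogonal to $\nabla g(x)$. Inside a triangle,

$$d^{\mathsf T}\nabla^2g\,d=g\,d^{\mathsf T}\nabla^2(\log g)\,d\le0,$$

and on $\Omega$ the left-hand side is zero. So $p:=(0,dd^{\mathsf T})$ has $\Gamma g=0$, $\mathcal Lg\le0$ and $\mathcal Lf=-1$. By Lemma 2.1, every residual is at least $1$, even with zero weights. Thus AKKT2 and CAKKT2 fail at the origin.

*The paths.* Let $\gamma$ be a nonconstant continuous feasible path from the origin. For large $j$, the time $t_j:=\inf\{t:\gamma(t)\notin P_j\}$ is defined, and $t_{j+1}\le t_j$. The point $\gamma(t_j)$ lies on $\partial P_j$ and is a limit of feasible points outside $P_j$.

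Suppose that $P_j$ was obtained by a midpoint step. Every point of $\partial P_j$ other than a vertex lies in $\operatorname{int}P_{j-1}$. Near such a point, all points outside $P_j$ are infeasible. Hence $\gamma(t_j)$ is a vertex of $P_j$.

Now suppose that both $P_j$ and $P_{j+1}$ were obtained by midpoint steps of stage $k$. There are $n_k-1$ such indices $j$. Then $\gamma(t_j)$ is a vertex of $P_j$, and $\gamma(t_{j+1})$ is the midpoint of an edge of $P_j$. Their distance is at least half an edge, so

$$\|\gamma(t_j)-\gamma(t_{j+1})\|\ge ck^{-20}2^{-k}.$$

The length of $\gamma$ is thus at least $(n_k-1)ck^{-20}2^{-k}$ for all large $k$, and so it is infinite. If $\gamma$ were $\alpha$-Hölder with constant $H$, adding the lengths of the time intervals would give

$$1\ge(n_k-1)\big(ck^{-20}2^{-k}/H\big)^{1/\alpha}.$$

For $\alpha>1/2$, the right-hand side tends to infinity with $k$, a contradiction. □

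We do not settle the case $\alpha=1/2$.

A pair $p=(b,dd^{\mathsf T})$ of rank one describes the two parabolic arcs $x\pm\sqrt t\,d+tb$ used in classical second-order analysis. Such pairs do not suffice in Lemma 2.1, even for quadratic constraints. In the worst case the necessary rank is of order $\sqrt m$.

**Theorem 4.2.**

*i) The maximum in Lemma 2.1 is attained at a pair whose matrix has rank $r$ with $r(r+1)/2\le2m+2$.*

*ii) For every $k\ge2$ there is a problem with a quadratic objective and $m=k(k+1)/2$ equality constraints of degree at most two, with the following properties. The origin is feasible and $R\ge1$ everywhere. Yet the maximum in Lemma 2.1, restricted to matrices of rank less than $k$, tends to zero along a sequence converging to the origin.*

**Proof:** Item i) is the rank bound of Barvinok [8] and Pataki [15]. Take a maximizer. Fix $b$ and the $2m+2$ linear functions of $a$ that occur in $\operatorname{tr}a$, in $\mathcal Lf$ and in (3). The matrices $a\succeq0$ with these values form a compact convex set. Let $a$ be an extreme point of this set, of rank $r$. If $r(r+1)/2>2m+2$, some nonzero symmetric matrix supported on the range of $a$ is annihilated by all these functions. Adding and subtracting a small multiple of it contradicts extremality.

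For ii), let $H_1,\dots,H_{m-1}$ be a basis of the symmetric $k\times k$ matrices with trace zero. For $x=(s,u,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{m-1}$, put

$$f:=-\|u\|^2-\|z\|^2,\qquad h_0:=s,\qquad h_i:=sz_i-\tfrac12u^{\mathsf T}H_iu\quad(1\le i<m).$$

If $s\ne0$, consider the vectors $d_j:=\big(0,e_j,(u^{\mathsf T}H_ie_j/s)_i\big)$ for $j=1,\dots,k$. They are orthogonal to all constraint gradients. Moreover, $\sum_jd_j^{\mathsf T}\nabla^2h_i\,d_j=-\operatorname{tr}H_i=0$ for $i\ge1$. Let $a$ be $\sum_jd_jd_j^{\mathsf T}$, normalized to have trace one. If $s=0$, let $a:=dd^{\mathsf T}$ for a unit vector $d$ in the $z$ variables. In both cases $(0,a)\in A(x)$ and $\mathcal Lf=-1$. Hence $R\ge1$.

Now let $x=(s,0,0)$ with $s\downarrow0$, and let $(b,a)\in A(x)$. For $i\ge1$ we have $h_i(x)=0$. The conditions $\Gamma h_i=0$ force the rows and columns of $a$ corresponding to $z$ to vanish. The conditions $\mathcal Lh_i=0$ then give $|\operatorname{tr}(a_{uu}H_i)|\le2s$, where $a_{uu}$ is the block corresponding to $u$. So $a_{uu}$ is within $O(s)$ of a multiple of the identity. If $a$ has rank less than $k$, this block is singular, and therefore $-\mathcal Lf=\operatorname{tr}a_{uu}=O(s)$. □

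We end with the companion constraint qualification. The weak second-order condition (WSOC) holds at $x^*\in\Omega$ if there are KKT multipliers for which $\nabla^2L$ is positive semidefinite on the subspace orthogonal to all active gradients. By [9, Theorem 4.3], $x^*$ is *CAKKT2-regular* exactly when CAKKT2 implies WSOC at $x^*$ for every $C^2$ objective. We take this property as the definition.

Let $W$ be the cone of pairs $(\nabla f(x^*),\nabla^2f(x^*))$ for which WSOC holds. Let $\mathcal T$ be the cone generated by $A(x^*)$. It is closed, since it consists of the pairs $(b,a)$ with $a\succeq0$ such that, at $x^*$,

$$\mathcal Lh_i=\Gamma h_i=0\quad(i\in\mathcal E),\qquad\mathcal Lg_i\le0,\quad\Gamma g_i=0\quad(i\text{ active}).$$

The cone $\mathcal T$ plays the role of the linearized cone. The next result says that regularity amounts to realizing its elements by diffusions, together with a closedness condition.

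**Theorem 4.3.** *A point $x^*\in\Omega$ is CAKKT2-regular if, and only if, $W$ is closed and every $p\in\operatorname{ri}\mathcal T$ has a positive multiple $\bar p$ with the following property:*

*(∗) For every $\omega>0$ there is an open ball $U$ around $x^*$ such that from every $x\in U$ there is an admissible diffusion whose coefficients are within $\omega$ of $\bar p$ at almost all times before it leaves $U$.*

**Proof:** We first show that

$$(\nabla f(x^*),\nabla^2f(x^*))\in\overline W\iff\mathcal Lf(x^*;\cdot)\ge0\text{ on }\mathcal T\iff R(x^*)=0. \tag{7}$$

The second equivalence is Lemma 2.1. Suppose that WSOC holds and $(b,a)\in\mathcal T$. The range of $a$ is orthogonal to the active gradients, so $\mathcal Lf\ge\mathcal LL=\frac12\operatorname{tr}(a\nabla^2L)\ge0$. The inequality $\mathcal Lf\ge0$ passes to $\overline W$.

Conversely, let $R(x^*)=0$ and take multipliers whose residuals at $x^*$ tend to zero. The multipliers of inactive constraints tend to zero and may be deleted. Subtract the remaining gradient $\nabla L$ from $\nabla f(x^*)$, and add a vanishing multiple of the identity to $\nabla^2f(x^*)$. This gives pairs in $W$ that converge to the given pair, which proves (7).

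Assume that $x^*$ is CAKKT2-regular. By (7), every pair in $\overline W$ satisfies CAKKT2, so $W$ is closed.

Let $\mathcal K$ be the family of Hausdorff limits of the sets $A(x^k)$ along sequences $x^k\to x^*$. This family is compact. Its members are compact convex subsets of $\mathcal T$ that contain $0$.

Each $K\in\mathcal K$ generates a cone that is dense in $\mathcal T$. Otherwise some linear functional would be nonnegative on $K$ and negative somewhere on $\mathcal T$. This functional is $\mathcal Lf(x^*;\cdot)$ for a quadratic $f$. By Lemma 2.1, $R(x^k)\to0$ along the sequence defining $K$. Then CAKKT2 would hold, while WSOC fails by (7).

Let $p\in\operatorname{ri}\mathcal T$. By density, each $K\in\mathcal K$ has the same span as $\mathcal T$, and $\operatorname{ri}K$ contains a positive multiple of $p$. This multiple also belongs to all members of $\mathcal K$ near $K$. Since $\mathcal K$ is compact and its members are convex and contain $0$, a single positive multiple $\bar p$ belongs to all of them. It follows that

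$$\operatorname{dist}(\bar p,A(x))\to0\quad\text{as }x\to x^*. \tag{8}$$

Given $\omega$, choose $U$ on which this distance is at most $\omega$. For $x\in U$, let $F(x)$ be the part of $A(x)$ within distance $\omega$ of $\bar p$. Outside $U$, let $F(x):=A(x)$. The graph of $F$ is closed, and Lemma 2.2 gives (∗).

Conversely, assume that $W$ is closed and that (∗) holds. Let $t\downarrow0$ along a path of the diffusion from $x\in U$. Since $A$ has a closed graph, $A(x)$ contains a point within $\omega$ of $\bar p$. So (8) holds.

Let $f$ satisfy CAKKT2, with $x^k\to x^*$ and $R(x^k)\to0$. Choose $p^k\in A(x^k)$ with $p^k\to\bar p$. Lemma 2.1 gives $\mathcal Lf(x^k;p^k)\ge-R(x^k)$, and hence $\mathcal Lf(x^*;\bar p)\ge0$. Thus $\mathcal Lf(x^*;\cdot)\ge0$ on $\operatorname{ri}\mathcal T$, and so on $\mathcal T$. By (7) and the closedness of $W$, WSOC holds. □

## 5 Conclusions

For twice continuously differentiable problems, CAKKT2 is exactly the obstruction to uniform descent by admissible diffusions, and the lower limit of its residual is the best uniform rate of descent. This explains the form of the condition. A single multiplier corresponds to averaging over directions, first-order complementarity to relative drift, and second-order complementarity to relative variance.

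The failure of CAKKT2 produces exactly feasible paths that reach lower objective values, with no constraint qualification. These paths have every Hölder exponent below 1/2, and in general no exponent above 1/2 is possible. Two questions remain open: whether the exponent 1/2 itself can be attained, and under which assumptions the random walk of Section 3 can be made efficient.
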